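# High-dimensional sufficient dimension reduction without the linearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Error bounds for sparse principal support vector machines and sparse inverse regression rely on the linearity condition. This work determines what can be achieved without it. The departure from the condition is controlled by a cumulant coefficient $\mu$. For independent or locally dependent predictors, including discrete ones, $\mu$ is at most a multiple of the largest index coefficient. Uncorrected estimators can have a bias of order $\mu$. We show that repeatedly projecting polynomials of the estimated indices out of the slice labels gives, in polynomial time, the error $\sqrt{s\log(ep/s)/n}+\mu^\alpha$. Here $s$ is the sparsity and $\alpha\ge1$ is the smoothness of the link. This rate is minimax optimal. The covariance matrix may be singular, and the link, the law of the predictors and $\mu$ are all unknown.

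**MSC2020 subject classifications:** Primary 62H12, 62C20; secondary 62J02, 62E20.

**Keywords and phrases:** Sufficient dimension reduction, support vector machines, linearity condition, discrete predictors, cumulants, minimax rate.

## 1. Introduction

Regression problems with far more predictors than observations are now routine, and the predictors are often genotypes, counts or indicators. Most of the theory for reducing their dimension, however, was built for predictors that behave like normal ones.

Sufficient dimension reduction (SDR) relates a response $Y$ to a predictor $X\in\mathbb R^p$ through
$$Y\perp X\mid B^\top X,\tag{1.1}$$
where $B$ is a $p\times D$ matrix and $D$ is small. The target is the column space of $B$, or equivalently the orthogonal projector $P_B$ onto it. Sliced inverse regression (SIR; Li, 1991) and the principal support vector machine (PSVM; Li et al., 2011) estimate this space without fitting the link. In return they need the *linearity condition*, which requires $E(X\mid B^\top X)$ to be linear. Only elliptical laws satisfy it for every $B$ (Eaton, 1986).

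Pircalabelu and Artemiou (2022) extended PSVM to $p\gg n$. Their Theorem 1 moves the problem to the range of a singular covariance matrix. Their main guarantee, Proposition 3, bounds $\|P_{\hat B}-P_B\|_F$ by a multiple of $\sqrt{s\log p/n}$ when $s$ predictors are active. Lin et al. (2019) gave a similar bound for SIR. For fixed $D$ and signal strength, the optimal rate is
$$\delta_n=\sqrt{s\log(ep/s)/n};$$
see Tan et al. (2020), Lin et al. (2021) and Huang et al. (2023). These results rest on linearity or normality. The recent sharp results for general links of Damian et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) concern normal or spherical predictors.

Less is known without linearity. Hall and Li (1993) and Steinberger and Leeb (2018) showed that it holds approximately for most $B$. For one index and independent predictors, Ai et al. (2014) and Goldstein and Wei (2019) bound the resulting bias but do not remove it. Yang et al. (2017) need the density of $X$ to be known. The theory of Xia et al. (2002), Li and Dong (2009) and Ma and Zhu (2012) is for fixed $p$. The sparse single-index bounds of Alquier and Biau (2013) and Radchenko (2015) contain the nonparametric rate for the link.

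In this paper we replace the linearity condition by a coefficient $\mu$, which is finite for every sub-Gaussian design. For links of smoothness $\alpha\ge1$, we prove that the minimax rate is
$$\min\{1,\ \delta_n+\mu^\alpha\}.\tag{1.2}$$
A polynomial-time modification of sparse PSVM attains it, and no nonparametric term appears for any fixed $D$. In contrast, the population targets of SIR and PSVM can be wrong by order $\mu$ even for an infinitely smooth link. When $X$ is a linear image of independent factors with bounded densities, the link may be any measurable function. In that case the extra term can be made any fixed power of the largest loading of the indices on the factors. To our knowledge, neither bound in (1.2) was known.

Several ideas are borrowed. Li and Dong (2009) modelled $E(X\mid B^\top X)$ by polynomials, and Ma and Zhu (2012) exploited the double robustness visible in (2.3) below. Eftekhari et al. (2021) subtracted a Hermite fit of the link in order to reduce variance under a normal design. Our cumulant bounds are of the type studied by Saulis and Statulevičius (1991). Trading smoothness of the law for smoothness of the test function is classical in Edgeworth theory (Götze and Hipp, 1978).

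Section 2 reviews PSVM and defines $\mu$. Section 3 shows that each added polynomial degree gains a factor $\mu$ in the bias. Section 4 gives the algorithm, Section 5 its error bound and Section 6 the lower bound. Examples follow in Section 7 and a discussion in Section 8.

## 2. PSVM and the linearity condition

Let $E(X)=0$, $\Sigma=\operatorname{var}(X)$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Normalize $B$ so that $B^\top\Sigma B=I_D$, and put $Z=B^\top X$. Throughout, (1.1) holds and, for some $K\ge1$,
$$\|v^\top X\|_{\psi_2}\le K\|v\|_\Sigma\qquad\text{for all }v\in\mathbb R^p.\tag{2.1}$$
With discrete predictors several subspaces may satisfy (1.1). Our upper bounds apply to every $B$ that meets their conditions.

Fix cut-off points $y_1<\dots<y_{H-1}$ and define
$$\tilde Y^h=I(Y>y_h)-I(Y\le y_h),\qquad T=(\tilde Y^1,\dots,\tilde Y^{H-1})^\top,\qquad m(z)=E(T\mid Z=z).$$
We call the link *$\alpha$-smooth* if for every $z$ there is a polynomial map $Q_z$ of degree less than $\alpha$ such that
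$$\|m(z+u)-Q_z(u)\|\le K(1+\|z\|+\|u\|)^K\|u\|^\alpha\qquad\text{for all }u.\tag{2.2}$$
In the model $Y=g(Z)+\epsilon$ with normal error, this holds for some $K$ if $g$ has $\lceil\alpha\rceil$ derivatives of polynomial growth. The constants $c,C>0$ may change from line to line. They depend only on $K,D,H,\alpha$ and a fixed integer $q\ge1$.

PSVM minimizes $\psi^\top\Sigma\psi+\lambda E\{1-\tilde Y^h(\psi^\top X-t)\}_+$. We use its squared-loss version (Artemiou et al., 2021), whose solutions satisfy $\Sigma\psi\propto E(X\tilde Y^h)$. The hinge loss gives the same direction when $E\tilde Y^h=0$, $X$ is bounded and $\lambda$ is small. Indeed, the inequality $(1-x)_+\ge1-x$ is then an equality at the minimizer of the resulting lower bound.

Let $\mathcal W$ be the set of variables $W=v^\top X$ with $\|v\|_\Sigma\le1$ and $E(WZ)=0$. Let $\Pi_q$ be the $L^2$ projection onto polynomials in $Z$ of degree at most $q$. Define
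$$\eta_q=\sup_{W\in\mathcal W}\|E\{W(T-\Pi_qT)\}\|=\sup_{W\in\mathcal W}\|E\{(W-\Pi_qW)m(Z)\}\|.\tag{2.3}$$
Thus $\eta_1$ measures the bias of the population solutions. Linearity means that $E(W\mid Z)=0$ for all $W\in\mathcal W$, and it makes every $\eta_q$ vanish. We also need
$$\nu_q=\sup\big[\,|E\{WQ(Z)\}|+\|E\{WW'\nabla Q(Z)\}\|\,\big].\tag{2.4}$$
This supremum is over $W,W'\in\mathcal W$ and polynomials $Q$ of degree at most $q$, with coefficients bounded by one and $\Pi_1Q(Z)=0$. By (2.1), $\eta_q$ and $\nu_q$ are at most $C$.

Finally, let $\mu(X,B)$ be the smallest $\mu\ge0$ such that
$$|\operatorname{cum}(v^\top X,w^\top X,Z_{d_1},\dots,Z_{d_l})|\le l!\,\mu^l\,\|v\|_\Sigma\|w\|_\Sigma\tag{2.5}$$
for all $v,w$, all $l\ge1$ and all $d_1,\dots,d_l$. These cumulants are the derivatives at $\zeta=0$ of the covariance of $X$ under exponential tilting by $\zeta^\top Z$. Hence (2.1) and Cauchy's estimates give $\mu(X,B)\le C$. For normal predictors $\mu(X,B)=0$.

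**Proposition 1.** *We have $\mu(X,B)\le C\theta$ in each of the following cases.*

*(i) $X=AF$, where $A$ is any $p\times r$ matrix and the factors $F_1,\dots,F_r$ are independent and standardized, with $\|F_k\|_{\psi_2}\le K$. Here $\theta=\max_{k,d}|(A^\top B)_{kd}|$.*

*(ii) $|X_j|\le K$, $\Sigma\succeq I_p/K$, and there is a graph of degree at most $K$ on the predictors such that disjoint sets with no edge between them are independent. Here $\theta=\max_{j,d}|B_{jd}|$.*

*Proof.* (i) The cumulant generating function of $F_k$ is analytic and bounded on a disc of radius $c$. Its $j$th cumulant is therefore at most $j!C^j$ in absolute value. By independence and multilinearity, the left side of (2.5) is at most
$$(l+2)!\,C^{l+2}\theta^l\sum_k|(A^\top v)_k(A^\top w)_k|\le l!\,(C'\theta)^l\|v\|_\Sigma\|w\|_\Sigma .$$

(ii) Féray et al. (2016, Chapter 9) show that $|\operatorname{cum}(X_{j_1},\dots,X_{j_k})|$ is at most $2^{k-1}K^k$ times the number of compatible trees on $\{1,\dots,k\}$. A tree is compatible if $j_a$ and $j_b$ are equal or adjacent for each of its edges $\{a,b\}$.

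Take $k=l+2$ and $\|v\|=\|w\|=1$. There are $(l+2)^l\le e^{l+2}l!$ trees. Given a tree and one index, the other indices can be chosen in at most $(K+1)^{l+1}$ ways. Expanding the cumulant and using $|v_jw_{j'}|\le(v_j^2+w_{j'}^2)/2$ gives the bound $l!(C\theta)^l$. The claim follows since $\|v\|^2\le K\|v\|_\Sigma^2$. □

Both designs satisfy (2.1) with a larger constant, by Hoeffding's inequality (after colouring the graph in case (ii)). A normal factor can be split into arbitrarily many small ones, so it does not count towards $\theta$.

## 3. Using polynomial projections to remove the bias

For discrete predictors, $W$ may be an exact function of $Z$, so $E(W\mid Z)$ need not be close to any polynomial of low degree. The next theorem shows that it nevertheless acts like one at all scales coarser than $\mu$. For a function $\chi$ on $\mathbb R^D$, write $\chi_\mu(z)=\mu^{-D}\chi(z/\mu)$.

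**Theorem 1.** *There are a constant $\mu_0>0$ and an even Schwartz function $\chi$, whose Fourier transform equals one near the origin, with the following property. If $0<\mu\le\mu_0$ and $\mu(X,B)\le\mu$, then:*

*(i) $\nu_q\le C\mu$, and the Gram matrix of the monomials $Z^\gamma$, $|\gamma|\le q$, has smallest eigenvalue at least $c$;*

*(ii) for every $W\in\mathcal W$ and every bounded measurable $f$,*
$$|E\{(W-\Pi_qW)(f*\chi_\mu)(Z)\}|\le C\mu^q\|f\|_\infty .$$

*Proof.* (i) Consider cumulants formed from coordinates of $Z$ and at most one copy each of $W$ and $W'$. By (2.5), those of order $3,\dots,2q+2$ are $O(\mu)$. The corresponding moments are therefore within $C\mu$ of those of a normal vector with the same covariance.

For that normal vector, the Gram matrix is a fixed positive definite matrix. Independence and Stein's identity also give
$$E\{WQ(Z)\}=0,\qquad E\{WW'\nabla Q(Z)\}=E(WW')E\{ZQ(Z)\}.$$
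Both identities thus hold for the original vector up to $C\mu$. The polynomials in (2.4) satisfy $E\{ZQ(Z)\}=0$, which proves (i).

(ii) For $\zeta\in\mathbb C^D$ let $M(\zeta)=Ee^{\zeta^\top Z}$. By (2.5), the cumulant series of
$$\Lambda(\zeta)=\log M(\zeta),\qquad\Gamma(\zeta)=E(We^{\zeta^\top Z})/M(\zeta)$$
converge for $\|\zeta\|_1\le1/(2\mu)$. On this set they satisfy
$$|\Lambda(\zeta)-\zeta^\top\zeta/2|\le\mu\|\zeta\|_1^3,\qquad|\Gamma(\zeta)|\le\mu\|\zeta\|_1^2.\tag{3.1}$$
Rescale by putting $\ell(u)=\mu^2\Lambda(u/\mu)$ and $G(u)=\mu\Gamma(u/\mu)$. These functions are analytic and bounded by one on $\|u\|_1<1/2$. Their derivatives of any fixed order are thus bounded on $\|u\|_1\le1/4$. There, for $|\gamma|\le q$,
$$e_\gamma(u):=\frac{E\{(\mu Z)^\gamma e^{u^\top Z/\mu}\}}{M(u/\mu)}=e^{-\ell(u)/\mu^2}(\mu^2\partial_u)^\gamma e^{\ell(u)/\mu^2}=\{\nabla\ell(u)\}^\gamma+O(\mu^2).$$

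Since $\nabla\ell(u)=u+O(\|u\|^2)$, the function $(\nabla\ell)^\gamma$ equals $u^\gamma$ plus terms of higher degree. Consider the square matrix of Taylor coefficients of the $e_\gamma$ up to degree $q$. It is within $O(\mu^2)$ of a triangular matrix with unit diagonal and bounded entries, so it has a bounded inverse if $\mu_0$ is small. Hence there are real numbers $|a_\gamma|\le C$ for which $G-\sum_\gamma a_\gamma e_\gamma$ has no Taylor terms of degree at most $q$. The Schwarz lemma, applied on complex lines through the origin, bounds this difference by $C\|u\|_1^{q+1}$.

Set $Q(z)=\mu^{-1}\sum_\gamma a_\gamma(\mu z)^\gamma$. Undoing the scaling gives
$$\big|E[\{W-Q(Z)\}e^{\zeta^\top Z}]\big|\le C\mu^q\|\zeta\|_1^{q+1}|M(\zeta)|,\qquad\|\zeta\|_1\le1/(4\mu).\tag{3.2}$$
Differentiating at zero shows that $W-Q(Z)$ is orthogonal to all polynomials of degree at most $q$. Thus $Q(Z)=\Pi_qW$.

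Let $\sigma$ be the signed measure $\sigma(dz)=E\{(W-\Pi_qW)I(Z\in dz)\}$. Take $\omega\in\mathbb R^D$ with $\|\omega\|\le c_0/\mu$, and let $\|\zeta-i\omega\|_\infty\le1$. If $c_0$ and $\mu_0$ are small, (3.1) gives $|M(\zeta)|\le Ce^{-\|\omega\|^2/4}$. By (3.2) and Cauchy's estimates, the Fourier transform of $\sigma$ and its derivatives up to order $D$ are at most $C\mu^qe^{-\|\omega\|^2/8}$ at every such $\omega$.

Choose $\chi$ with a smooth, even Fourier transform that equals one on $\|\omega\|\le c_0/2$ and zero outside $\|\omega\|\le c_0$. The Cauchy–Schwarz inequality and Plancherel's identity yield
$$\|\sigma*\chi_\mu\|_{L^1}\le C\big\|(1+\|z\|)^D(\sigma*\chi_\mu)\big\|_{L^2}\le C\mu^q .$$
The expectation in (ii) equals $\int f\,(\sigma*\chi_\mu)\,dz$, which completes the proof. □

The finer scales can be controlled through either the link or the design.

**Corollary 1.** *(i) If the link is $\alpha$-smooth and $\mu(X,B)\le\mu$, then $\eta_q\le C\mu^{\min(q,\alpha)}$.*

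*(ii) In the setting of Proposition 1(i), suppose that each factor has a density bounded by $K$. Then $\eta_q\le C\theta^q$ for every measurable link.*

*Proof.* Since $\eta_q\le C$, we may assume that $\mu$ is positive and small. In (ii) we take $\mu=C\theta$. By Theorem 1, it remains to bound
$$E\{(W-\Pi_qW)(m-m*\chi_\mu)(Z)\}.\tag{3.3}$$

(i) The function $\chi$ integrates to one and all its other moments vanish. So (2.2) gives $\|(m-m*\chi_\mu)(z)\|\le C\mu^\alpha(1+\|z\|)^K$. As $E(W-\Pi_qW)^2\le1$, the Cauchy–Schwarz inequality bounds (3.3) by $C\mu^\alpha$.

(ii) We use two known facts. A standardized variable with density bounded by $K$ has a characteristic function of modulus at most $e^{-c\min(t^2,1)}$ (Bobkov et al., 2012). A $D$-dimensional orthogonal projection of a vector of independent variables with densities bounded by $K$ has density at most $(CK)^D$ (Rudelson and Vershynin, 2015, Theorem 1.1).

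The rows $\Theta_k$ of $A^\top B$ satisfy $\sum_k\Theta_k\Theta_k^\top=I_D$ and $\sum_k\|\Theta_k\|^4\le D^2\theta^2$. Assign the factors at random to $2q+2$ groups. By Chebyshev's inequality, some assignment has $\sum\Theta_k\Theta_k^\top\succeq I_D/(4q+4)$ in every group. The contribution of each group to $Z$ then has a bounded density, and hence a characteristic function of bounded $L^2$ norm. The modulus of that characteristic function is at most
$$\exp\Big[-c\sum_k\min\{(\Theta_k^\top\omega)^2,1\}\Big]\le\exp\{-c'\min(\|\omega\|^2,\theta^{-2})\},$$
where the sum runs over the group.

Merge the groups in pairs into $q+1$ blocks, and let $p_j$ be the density of the contribution of block $j$. Apply Plancherel's identity, using the pointwise bound for one group of the pair and the $L^2$ bound for the other. This shows that $h_j=p_j-p_j*\chi_\mu$ satisfies $\|h_j\|_{L^2}\le Ce^{-c/\theta^2}$. Also $\int\|z\||h_j|\,dz\le C$, so $\|h_j\|_{L^1}\le Ct^{D/2}\|h_j\|_{L^2}+C/t$ for all $t>0$. It follows that $\|h_j\|_{L^1}\le Ce^{-c'/\theta^2}$.

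Now $W-\Pi_qW$ is a polynomial of degree at most $q$ in the block contributions to $(W,Z)$. Its coefficients are bounded by Theorem 1(i). Each of its monomials omits some block $j$. Integrating over that block first bounds the corresponding term of (3.3) by $C\|h_j\|_{L^1}\le C\theta^q$. □

Removing a polynomial fit of degree $q$ from the labels therefore reduces the bias by several orders. The fit involves the unknown $Z$, which suggests an iteration.

## 4. A bias-corrected dimension reduction algorithm

The procedure takes $s$, $D$, $K$ and $q$ as inputs. Put $s'=\lceil100K^4\rceil s$. Let $\mathcal H$ be the map that keeps the $s'$ rows of largest Euclidean norm of a matrix (all rows if $s'\ge p$) and sets the others to zero. Split the $n$ independent observations into $q$ batches of size $N=\lfloor n/q\rfloor$. For $j=1,\dots,q$, perform the following steps on batch $j$, writing $\mathbb E_N$ for its average.

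▷ If $j=1$, set $R=T$.

▷ If $j>1$, fit $T$ by least squares with a polynomial of degree at most $q$ in $\hat B_{j-1}^\top X$, and separately with an affine function of $\hat B_{j-1}^\top X$. Set
$$R=T-(\text{polynomial fit}-\text{affine fit}).$$

▷ Let $\hat\Sigma=\mathbb E_N(XX^\top)$ and $\hat G=\mathbb E_N(XR^\top)$.

▷ Starting from $\Psi^0=0$, run $\lceil\log^2n\rceil$ iterations of
$$\Psi^{t+1}=\mathcal H\{\Psi^t+(\hat G-\hat\Sigma\Psi^t)/(2K)\},$$
and call the result $\hat\Psi$.

▷ Let $\hat B_j$ consist of $D$ leading orthonormal eigenvectors of the candidate matrix $\hat\Psi\hat\Psi^\top$, chosen with support in the retained rows.

The estimator is $\hat B=\hat B_q$. The fourth step is iterative hard thresholding (Blumensath and Davies, 2009). We prefer it to the Lasso because its tuning does not depend on the unknown size of the bias. No $p\times p$ matrix is inverted, and the running time is polynomial in $n$ and $p$.

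## 5. Theoretical results

Write $\|A\|_{(k)}$ for the largest Frobenius norm of a submatrix formed by at most $k$ rows of $A$, and $\sigma_D(A)$ for the $D$th singular value. Put
$$\varepsilon_n=C\exp\big[-c\{s\log(ep/s)\}^{1/(4q+1)}\big],$$
which tends to zero as $p\to\infty$.

**Regularity conditions:** Assume

(a) $B$ has at most $s$ non-zero rows, and all principal submatrices of $\Sigma$ of order at most $3s'$ have eigenvalues in $[1/K,K]$;

(b) $\sigma_D\{E(ZT^\top)\}\ge1/K$;

(c) the Gram matrix of the monomials $Z^\gamma$, $|\gamma|\le q$, has smallest eigenvalue at least a constant $c_1>0$, on which $c$ and $C$ may depend.

Condition (a) takes the place of a restricted eigenvalue condition and allows $\Sigma$ to be singular. Condition (b) is the usual coverage condition, namely that the candidate matrix has rank $D$, stated for the squared loss. Condition (c) is automatic when $q=1$, and by Theorem 1 also when $\mu(X,B)$ is small.

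The first lemma is a version of the analysis of Jain et al. (2014).

**Lemma 1.** *Suppose that the principal submatrices of $\hat\Sigma$ of order at most $3s'$ have eigenvalues in $[1/(2K),2K]$. For every $\Psi$ with at most $s$ non-zero rows,*
$$\|\hat\Psi-\Psi\|_F\le Cn^{-1/2}\|\Psi\|_F+C\|\hat G-\hat\Sigma\Psi\|_{(2s')} .$$

*Proof.* Let $V$ be the argument of $\mathcal H$ at step $t$, and let $J$ be the set of retained rows. Let $S$ be the row support of $\Psi$, and put $I=J\cup S$. Write $V_I$ for $V$ with its rows outside $I$ set to zero. No discarded row is longer than a retained one, so
$$\|\Psi^{t+1}-V_I\|_F^2\le\frac{s}{s'-s}\|V_{J\setminus S}\|_F^2\le\frac{s}{s'-s}\|(V-\Psi)_I\|_F^2 .$$
Moreover $V-\Psi=\{I_p-\hat\Sigma/(2K)\}(\Psi^t-\Psi)+(\hat G-\hat\Sigma\Psi)/(2K)$. Hence
$$\|\Psi^{t+1}-\Psi\|_F\le\Big(1+\frac1{9K^2}\Big)\Big\{\Big(1-\frac1{4K^2}\Big)\|\Psi^t-\Psi\|_F+\|\hat G-\hat\Sigma\Psi\|_{(2s')}\Big\}.$$
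The contraction factor is less than one, and iterating proves the claim. □

The corrected labels have heavier tails than $T$. The next lemma deals with this by the argument of Mendelson (2016).

**Lemma 2.** *Assume (a) and $\delta_n\le c$. Let $\xi$ be a variable, possibly dependent on $X$, with $E\xi^4\le C$. For $N$ independent copies of $(X,\xi)$,*
$$\|(\mathbb E_N-E)(X\xi)\|_{(2s')}\le C\delta_n$$
*outside an event of probability at most $Ce^{-n\delta_n^2}+4\Pr(\mathbb E_N\xi^4>E\xi^4+1)$.*

*Proof.* For sparse unit vectors $v$, the variance of $\xi v^\top X$ is bounded. By symmetrization for probabilities (van der Vaart and Wellner, 1996, Lemma 2.3.7), it suffices, at the cost of a factor four, to bound $N^{-1}\sum_ie_i\xi_iX_i$ for independent random signs $e_i$. Let $x=C_0n\delta_n^2\le N$. If $C_0$ is large, the $2s'$-sparse unit vectors have a $1/2$-net, built support by support, of size at most $e^{x/2}$.

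Fix $v$ in the net. Put $V_i=v^\top X_i$ and $\tau=C\sqrt{\log(eN/x)}$, so that $E\exp\{cV_i^2I(|V_i|>\tau)\}\le1+x/N$. Markov's and Bernstein's inequalities show that, with probability at least $1-2e^{-x}$,
$$\sum_iV_i^2I(|V_i|>\tau)\le Cx,\qquad\sum_iV_i^4I(|V_i|\le\tau)\le C(N+\tau^4x)\le CN.$$
Suppose also that $\mathbb E_N\xi^4\le E\xi^4+1$. By the Cauchy–Schwarz inequality, the terms with $|V_i|>\tau$ contribute at most $C\sqrt{Nx}$ to $\sum_ie_i\xi_iV_i$. The squares of the remaining terms sum to at most $CN$. Given the data, Hoeffding's inequality bounds their contribution by $C\sqrt{Nx}$ with probability at least $1-2e^{-x}$. A union bound over the net completes the proof. □

The following bound requires neither linearity nor smoothness.

**Proposition 2.** *Under (a)–(c), with probability at least $1-\varepsilon_n$,*
$$\|P_{\hat B}-P_B\|_F\le C\{\delta_n+\eta_q+\eta_1(\eta_1+\nu_q)^{q-1}\}.$$

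*Proof.* Let $d_j=\|P_{\hat B_j}-P_B\|_F$. We show that each of the inequalities
$$d_1\le C(\delta_n+\eta_1),\qquad d_{j+1}\le C\{\delta_n+\eta_q+(\nu_q+d_j)d_j\}\tag{5.1}$$
holds with probability at least $1-\varepsilon_n$, conditionally on the earlier batches. The left sides never exceed $\sqrt{2D}$. We may therefore assume that the right sides, and in particular $\delta_n$ and $d_j$, are smaller than a suitable constant.

Consider round $j+1$ and write $d=d_j$. Put $O=B^\top\Sigma\hat B_j$ and $\Delta=\hat B_j-BO$, so that $B^\top\Sigma\Delta=0$. By (a),
$$\|\Sigma^{1/2}\Delta\|_F\le\|\Sigma^{1/2}(I_p-P_B)\hat B_j\|_F\le\sqrt K\,d.$$
Thus $O^\top O=\hat B_j^\top\Sigma\hat B_j-\Delta^\top\Sigma\Delta$ has eigenvalues in $[1/(2K),K]$. The two least squares fits are unchanged by invertible linear maps of the regressors. We may regard them as fits on
$$\tilde Z=O^{-\top}\hat B_j^\top X=Z+U,$$
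where each coordinate of $U$ is $Cd$ times an element of $\mathcal W$.

A monomial of degree at most $4q$ in $(T,Z,\tilde Z)$ has $L^k$ norm at most $Ck^{2q}$. By the Marcinkiewicz–Zygmund inequality, its centred batch average has $L^k$ norm at most $Ck^{2q+1/2}N^{-1/2}$. Markov's inequality, with $k$ of order $(n\delta_n^2)^{1/(4q+1)}$, shows that all these averages are within $\delta_n$ of their means with probability at least $1-\varepsilon_n$.

With the same probability, Lemma 2 applies to every monomial $\xi$ of degree at most $q$ in $(T,Z,\tilde Z)$. Bernstein's inequality and a net over sparse vectors give the hypothesis of Lemma 1 with probability at least $1-2e^{-cn}$. We work on these events. Below, $E$ refers to a new observation, with all fitted coefficients held fixed.

Write $R=T-\hat\rho(\tilde Z)$ and $\rho(Z)=(\Pi_q-\Pi_1)T$. The moments of $(T,\tilde Z)$ in the normal equations are within $Cd$ of those of $(T,Z)$. By (c), the coefficients of $\rho$ are bounded, and those of $\hat\rho-\rho$ are at most $C(d+\delta_n)$. Expanding the polynomials gives
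$$R=\{T-\rho(Z)\}+(\rho-\hat\rho)(Z)-\nabla\rho(Z)U+R',\qquad\|R'\|_{L^2}\le Cd(d+\delta_n).\tag{5.2}$$
Multiply by $W\in\mathcal W$ and take expectations, recalling that $W$ is orthogonal to affine functions of $Z$. The first term contributes at most $\eta_q$. By (2.4), the second contributes at most $C\nu_q(d+\delta_n)$. Since $\Pi_1\rho(Z)=0$, the third contributes at most $C\nu_qd$. Hence
$$b:=\sup_{W\in\mathcal W}\|E(WR)\|\le\eta_q+C(\nu_q+d)(d+\delta_n).\tag{5.3}$$

Let $\Psi=B\,E(ZR^\top)$. As $E\{Z\rho(Z)^\top\}=0$, conditions (a) and (b) together with (5.2) give $\sigma_D(\Psi)\ge c$ and $\|\Psi\|_F\le C$. Moreover,
$$\hat G-\hat\Sigma\Psi=(\mathbb E_N-E)\{X(R-\Psi^\top X)^\top\}+E\{(X-\Sigma BZ)R^\top\}.$$
The entries of $R-\Psi^\top X$ are combinations, with bounded coefficients, of the monomials covered by Lemma 2. So the first term has $\|\cdot\|_{(2s')}$ norm at most $C\delta_n$. For a $2s'$-sparse unit vector $v$, the variable $v^\top(X-\Sigma BZ)/\sqrt K$ belongs to $\mathcal W$. So the second term has norm at most $Cb$.

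Lemma 1 now gives $\|\hat\Psi-\Psi\|_F\le C(\delta_n+b)$. Since $(I_p-P_B)\Psi=0$,
$$d_{j+1}=\sqrt2\,\|(I_p-P_B)\hat B_{j+1}\|_F\le\frac{\sqrt2\,\|\hat\Psi-\Psi\|_F}{\sigma_D(\hat\Psi)}\le C(\delta_n+b).$$
Together with (5.3), this is the second inequality in (5.1). The first follows from the same argument with $R=T$ and $b=\eta_1$.

Finally, put $x_j=\eta_1(\eta_1+\nu_q)^{j-1}$. For $j\le q$ we have $x_j\le C\eta_1$, and hence $(\nu_q+x_j)x_j\le Cx_{j+1}$. Induction in (5.1) gives $d_j\le C(\delta_n+\eta_q+x_j)$ for all $j\le q$. □

We can now state the main upper bound.

**Theorem 2.** *Assume (a) and (b). Each of the following bounds holds with probability at least $1-\varepsilon_n$.*

*(i) If the link is $\alpha$-smooth with $1\le\alpha\le q$, then*
$$\|P_{\hat B}-P_B\|_F\le C\Big\{\sqrt{\frac{s\log(ep/s)}{n}}+\mu(X,B)^\alpha\Big\}.$$

*(ii) If $X=AF$ as in Proposition 1(i) and the factors have densities bounded by $K$, then $\|P_{\hat B}-P_B\|_F\le C(\delta_n+\theta^q)$ for every measurable link.*

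*(iii) If the linearity condition and (c) hold, then $\|P_{\hat B}-P_B\|_F\le C\delta_n$ for every measurable link.*

*Proof.* Let $\mu=\mu(X,B)$. Part (i) is trivial if $\mu>\mu_0$. Otherwise Theorem 1 gives (c) and $\nu_q\le C\mu$, while Corollary 1(i) gives $\eta_1\le C\mu$ and $\eta_q\le C\mu^\alpha$. The case $\mu=0$ of these bounds follows by taking limits. Proposition 2 proves (i). Part (ii) follows in the same way from Proposition 1 and Corollary 1(ii). In (iii), $\eta_1=\eta_q=0$. □

Part (iii) is the known optimal rate under linearity. It is included to show that the correction costs only a constant when it is not needed.

## 6. A matching lower bound

Let $\mathcal P(\mu,\alpha)$ be the set of pairs, consisting of a law of $(X,Y)$ and a matrix $B$, that satisfy (1.1), (2.1), (2.2), (a), (b) and $\mu(X,B)\le\mu$. Discrete regressors are known to obstruct the identification of an index (Bierens and Hartog, 1988). The second half of the next proof measures the size of this obstruction.

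**Theorem 3.** *Let $H>D$, $2D\le s\le p$, $\alpha\ge1$ and $0<\mu\le1$. If $K$ exceeds a constant depending only on $D$, $H$ and $\alpha$, then*
$$\inf_{\hat P}\ \sup_{\mathcal P(\mu,\alpha)}\Pr\big[\|\hat P-P_B\|_F\ge c\min\{1,\delta_n+\mu^\alpha\}\big]\ge\tfrac18 ,$$
*where the infimum is over all estimators.*

*Proof.* Let $Y$ take one value in each of the first $D+1$ slices, with probabilities proportional to $1,e^{z_1},\dots,e^{z_D}$. Call this conditional law $f(\cdot\mid z)$. All derivatives of its link are bounded, and
$$\mathrm{KL}\{f(\cdot\mid z),f(\cdot\mid z')\}\le\|z-z'\|^2/2 .$$
The Jacobian of the last $D$ probabilities is positive definite. By Stein's identity, (b) therefore holds for $Z\sim N(0,I_D)$ and large $K$. It suffices to prove the bound for each of the two terms separately.

For the term $\delta_n$ the argument is standard. Take $X\sim N(0,I_p)$. The Varshamov–Gilbert lemma provides $M\ge2$ unit vectors $v$ at mutual distance at least $c$, with $\log M\ge cn\delta_n^2$. Each has at most $s-D$ non-zero entries, all among the last $p-D$ coordinates. Let $B_v$ have columns $\sqrt{1-t^2}e_1+tv,e_2,\dots,e_D$, where $t=c'\min(1,\delta_n)$.

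The projectors are at mutual distance at least $ct$. For small $c'$, the divergences between the samples are at most $2nt^2\le\frac12\log M$. Under this condition, Fano's inequality in the form of Birgé (2005) shows that every test errs with probability at least $1/8$ under some hypothesis.

For the term $\mu^\alpha$, let $L$ be the smallest even integer above $C_0/\mu^2$, where $C_0$ is large. Let $\xi_0,\dots,\xi_L$ be independent random signs and $S=\xi_1+\dots+\xi_L$. Take $X_1=S/\sqrt L$ and $X_2=\xi_0$, with the other predictors independent and standard normal. Put $a=\sqrt{L+1/4}$, $h=a^{-\alpha}$ and $b=(1+h/a+h^2)^{1/2}$. Define $B$ and $B'$ through their indices
$$Z_1=\frac{S+\xi_0/2}{a},\qquad Z_1'=\frac{Z_1+h\xi_0}{b},\qquad Z_d=Z_d'=X_{d+1}\quad(2\le d\le D).$$
Because $S$ is even, $\sin(\pi aZ_1)=\xi_0$. Therefore
$$Z'=\tau(Z),\qquad\text{where}\quad\tau(z)=\Big(\frac{z_1+h\sin(\pi az_1)}{b},z_2,\dots,z_D\Big).$$
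Consider the model with matrix $B'$ and link $f(\cdot\mid z)$, and the model with matrix $B$ and link $f\{\cdot\mid\tau(z)\}$. They give the same law of $(X,Y)$.

Both models belong to $\mathcal P(\mu,\alpha)$. Since $ha^\alpha=1$, the function $h\sin(\pi az_1)$ has bounded Hölder norm of order $\alpha$. As $\alpha\ge1$, the composed link satisfies (2.2). All loadings on the signs are at most $2/a$, so Proposition 1 bounds both coefficients by $C/a\le\mu$. Conditions (2.1) and (a) hold with $\Sigma=I_p$. Condition (b) holds for large $C_0$ by the central limit theorem.

Finally, $\|P_B-P_{B'}\|_F=\sqrt{2L}\,h/(ab)\ge c\mu^\alpha$. Every estimator is at least half this distance from one of the two projectors with probability at least $1/2$. □

Theorems 2(i) and 3 establish (1.2). In particular, when $\delta_n\to0$, the rate $\delta_n$ is attainable over $\mathcal P(\mu,\alpha)$ if and only if $\mu^\alpha=O(\delta_n)$.

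The lower bound does not depend on exact non-identifiability. Replace each $\xi_i$ by $\sqrt{1-t^2}\xi_i+tG_i$, with independent standard normal $G_i$. Then $X$ has a positive density. The divergence between the two samples is at most $nE\|Z'-\tau(Z)\|^2/2$, which tends to zero with $t$.

## 7. Examples

### 7.1. Independent discrete predictors

We first check that a correction is necessary.

**Proposition 3.** *Let the predictors be independent copies of a bounded standardized variable with third moment $\kappa_3\ne0$. Let $\beta$ have $s/2$ entries equal to $s^{-1/2}$, $s/2$ entries equal to $-s^{-1/2}$, and zeros elsewhere. Let $Z=\beta^\top X$, and let $Y\in\{-1,1\}$ satisfy*
$$E(Y\mid X)=(\sin Z+\cos Z-E\cos Z)/4 .$$
*As $s\to\infty$, the angle between $E(XY)$ and $\beta$ is $\{1+o(1)\}|\kappa_3|/(2\sqrt s)$.*

*Proof.* Let $w_j=|\beta_j|$ and $W=w^\top X\in\mathcal W$. By exchangeability, $E(XY)=E(ZY)\beta+E(WY)w$. The central limit theorem gives $E(ZY)\to e^{-1/2}/4$. Since $E(WZ^2)=\kappa_3/\sqrt s$, the cumulant series in the proof of Theorem 1 give
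$$E(We^{iZ})=M(i)\Gamma(i)=-\frac{e^{-1/2}\kappa_3}{2\sqrt s}+O(1/s).$$
The claim follows because $4E(WY)$ is the sum of the real and imaginary parts of this number. □

Here $E(Y)=0$. Thus $E(XY)$ is the population direction of SIR, of squared-loss PSVM, and of hinge-loss PSVM with a small cost. Their bias dominates $\delta_n$ once $n\gg s^2\log(ep/s)$. The link is infinitely smooth, so the corrected estimator has error $O(\delta_n+s^{-q/2})$ for any fixed $q$.

More generally, take independent predictors, coefficients of order $s^{-1/2}$ and an $\alpha$-smooth link. Theorem 2 then gives the rate $\delta_n$ for all $n\le s^{\alpha+1}\log(ep/s)$. For $D=1$, using the signs $\xi_i$ themselves as predictors in the proof of Theorem 3 shows that the order of this range cannot be improved.

### 7.2. Covariance matrices of low rank

Consider the rank-deficient setting of Pircalabelu and Artemiou (2022), with $X=AF$ for $r<n$ independent factors. Suppose that (a) and (b) hold and that $|A_{jk}|\le K/\sqrt r$. The columns of $B$ have $\ell_1$ norm at most $\sqrt{Ks}$, so $\theta\le C\sqrt{s/r}$, even if $B$ has large entries.

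Suppose further that the factors have bounded densities and that $r\ge sn^\epsilon$ for some $\epsilon>0$. Theorem 2(ii) with $q\ge1/\epsilon$ then gives the rate $\delta_n$, without linearity and without any smoothness of the link.

## 8. Discussion

We have shown that dropping the linearity condition adds exactly the order $\mu^\alpha$ to the minimax error of sparse dimension reduction. A fixed number of sparse regressions on corrected slice labels attains this rate.

The results have limits. They assume sub-Gaussian predictors and coverage for the squared loss. The algorithm takes $s$, $D$ and $K$ as inputs, and its constants grow with $q$. For factors with bounded densities, we do not claim that the term $\theta^q$ is necessary. Letting the degree grow with $n$ might remove it. It would also be useful to combine the corrected labels with a desparsified estimator, so as to obtain tests that remain valid without linearity.
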